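\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Privacy Amplification\\ by Arbitrary Networks of Random Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shuffling locally randomized messages amplifies their privacy, but a secret uniform permutation is costly to produce without a trusted party. Decentralized shufflers exchange messages in pairs or small groups, and may stop when the permutation is still far from uniform. We show that, for any network of independent random swaps, amplification is governed by the distribution $\p$ of the final position of a single message. Every locally private randomizer is amplified to vanishing leakage if and only if $\|\p\|_\infty\to0$. For binary randomizers with local parameter $\eps_0$, we prove $(\eps,\delta)$-privacy with $\eps=\mathcal O((e^{\eps_0}-1)\sqrt{\|\p\|_\infty\log(1/\delta)})$, which is optimal in all three parameters. For fixed $\eps_0$, we also show that the concentrated privacy parameter of randomized response is of order $\|\p\|_2^2$ on every network. We give extensions to larger alphabets, and applications to gossip on arbitrary graphs, butterfly networks and alternating shuffles.
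\end{abstract}

\section{Introduction}

Federated learning and analytics collect information from many devices that need not trust the analyst. Local differential privacy protects each device at a high cost in accuracy. The shuffle model reduces this cost by hiding who sent which message \cite{erlingsson,cheu}. If $n$ messages, each $\eps_0$-locally private, are permuted uniformly at random, the result is $(\eps,\delta)$-private with $\eps$ of order $(e^{\eps_0/2}-e^{-\eps_0/2})\sqrt{\log(1/\delta)/n}$ \cite{blanket,clones}. Without a trusted shuffler, however, the permutation has to be assembled from local exchanges, as in mix networks and gossip protocols. It is then important to know how much of this work privacy actually requires.

Existing answers either impose conditions on the joint law of the permutation or treat one particular shuffler. One can run a switching network until the whole permutation has mixed \cite{czumaj,mironov}. One can instead require that transposing two inputs be hard to detect \cite{gordon,zhou}, or that nearby permutations have comparable probabilities \cite{ghazi}. Network shuffling \cite{liew,wu} avoids dependence between messages by sending them along independent random walks, so that several may pile up at one node. Closest to our work, Balle, Bell and Gasc\'on \cite{bbg} show that two rounds of row and column shuffling give $\eps=\mathcal O(e^{5\eps_0/2}\log(1/\delta)/\sqrt n)$. They prove that the constant $5/2$ cannot be lowered below $1$ and leave its value open. To our knowledge, no criterion was known that decides whether a given network of exchanges amplifies privacy.

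We give such a criterion, and it involves only the law $\p$ of one message's final position. No criterion of this kind can hold for all random permutations. A random cyclic shift has uniform $\p$, yet for suitable inputs the other users' messages reveal the shift. Swaps are different because exchanging two equal values changes nothing. Hence, whenever a user's message is swapped, the swap is invisible under one of the inputs that this user might have had. We turn this observation into a H\"older-type inequality that holds for networks of any size.

The paper makes the following contributions.

\noindent$\bullet$ We prove an amplification bound for every swap network and every randomizer with $q$ inputs. For $q=2$, and for any $q$ when $\eps_0\lesssim1/\sqrt q$, it scales as $(e^{\eps_0}-1)\sqrt{\|\p\|_\infty\log(q/\delta)}$. For unrestricted randomizers, we show that the leakage vanishes exactly when $\|\p\|_\infty$ does.\\
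$\bullet$ For binary randomized response with fixed $\eps_0$, we determine the concentrated privacy parameter of each user of each network up to a constant factor.\\
$\bullet$ We prove lower bounds. The binary bound is optimal in $\eps_0$, $\|\p\|_\infty$ and $\delta$. With $q$ inputs and large $\eps_0$, constant privacy requires spreading over $e^{\Theta(q\eps_0)}$ positions in the worst case.\\
$\bullet$ For binary randomizers, we deduce that gossip for time $t$ amplifies at rate $t^{-1/4}+n^{-1/2}$ on every connected graph, and that the constant left open in \cite{bbg} equals $1$.

Section II sets up the model. Section III contains the bounds in terms of $\|\p\|_\infty$, and Section IV the rate for each individual network. Section V gives the lower bounds and Section VI the applications. The remaining proofs are in the technical appendix.

\section{Preliminaries}

Here we fix notation, define swap networks and state the privacy requirement.

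\paragraph{Notation} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_r$ for the $\ell_r$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\preceq$ for the semidefinite order. Total variation distance, R\'enyi divergence and mutual information are denoted by $\TV$, $D_\alpha$ and $I$. Logarithms are natural. Throughout, $\eps_0>0$ and
\[
K=e^{\eps_0},\qquad \kappa=K-1 .
\]

\paragraph{Setup} A randomizer is a channel $R(y|x)$ between finite sets. It is \emph{$\eps_0$-LDP} if $R(y|x)\le KR(y|x')$ for all $x,x',y$. We discard outputs of probability zero. We say that $R$ has \emph{order $q\ge2$} if every $R(\cdot|x)$ is a mixture of the rows of one $\eps_0$-LDP channel with $q$ inputs. Randomizers of order $2$ are called \emph{binary}. They include all those with two inputs and all those with one-bit outputs, such as randomized rounding followed by a bit flip. The $q$-ary \emph{randomized response} returns its input with probability $K/(K+q-1)$ and each other symbol with probability $1/(K+q-1)$.

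A \emph{swap network} is an arbitrary list of pairs $e_1,\dots,e_m\subset[n]$ with probabilities $\theta_1,\dots,\theta_m\in[0,1]$. It is run as in Algorithm~\ref{alg}. The analyst knows the network and sees the final array $Y$, but does not see the coins. Uniform shuffles of arbitrary groups, and their compositions, are swap networks (Lemma~\ref{lem:basic}).

\begin{algorithm}[htbp]
\caption{Randomize and Swap}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Init:} Each user $j\in[n]$ draws $Y_j\sim R(\cdot|x_j)$.
\FOR{$k=1,\dots,m$}
\STATE Draw an independent coin $\xi_k\sim\mathrm{Bernoulli}(\theta_k)$.
\STATE If $\xi_k=1$, exchange the two entries of $Y$ indexed by $e_k$.
\ENDFOR
\STATE \textbf{Output:} $Y=(Y_1,\dots,Y_n)$.
\end{algorithmic}
\end{algorithm}

All users apply the same randomizer. We may therefore equivalently permute the inputs first, obtaining an arrangement $X$, and then draw $Y_j\sim R(\cdot|X_j)$ independently.

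\paragraph{Privacy of One User} Fix a user $i$. Let $P,P'$ be the laws of $Y$ for two input vectors that differ only in coordinate $i$. The user is \emph{$(\eps,\delta)$-private} if $P(A)\le e^\eps P'(A)+\delta$ for all such pairs and all events $A$. The user is \emph{$\rho$-zCDP} if $D_\alpha(P\|P')\le\rho\alpha$ for all such pairs and all $\alpha>1$. The latter implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy \cite{bun}.

Let $J$ be the final position of the message of user $i$, and set
\[
p_j=\Pb(J=j),\qquad \mu=\|\p\|_\infty .
\]
The vector $\p$ is computed by $m$ weighted pairwise averages. Our goal is to bound privacy in terms of $\p$ alone. With the other inputs fixed, we write $X^a$ for the final arrangement and $P_a$ for the law of $Y$ when $x_i=a$. All the $X^a$ are built from the same coins, so they differ only at position $J$.

\section{Amplification by Arbitrary Swap Networks}

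In this section, we bound the privacy loss in terms of $\mu$. The bounds do not otherwise depend on the number of users, the number of swaps or the topology.

\begin{theorem}[Amplification from One Message]\label{thm:main}
Let $R$ be $\eps_0$-LDP of order $q$, let $\delta\in(0,1)$ and put $L=\log(q^3/\delta)$. On any swap network, user $i$ is $(\eps,\delta)$-private for each of the following values of $\eps$ that is at most $1$:
\begin{enumerate}
\item[(a)] $\eps=3\kappa\,(\mu L)^{1/q}$;
\item[(b)] $\eps=6\kappa\,(\mu L)^{1/2}$, provided that $(q-1)\kappa^2\le1$.
\end{enumerate}
\end{theorem}

For uniform $\p$ and fixed $q$, part (b) has the same order as the bound for a perfect shuffler. So does part (a) when $q=2$ and $\eps_0=\mathcal O(1)$.

We now prove the theorem from three lemmas, which are established in the appendix. By Lemma~\ref{lem:basic}, we may assume that the input set is $[q]$.

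Let $\mathcal C\subset\R_+^q$ be convex, let $\Phi:\mathcal C\to\R_+$ be concave, and let $s\ge2$ and $r=s/(s-1)$. We call $(\mathcal C,\Phi,s)$ \emph{admissible} if $\Phi^r$ is concave on every segment of $\mathcal C$ along which at least one coordinate is constant.

\begin{lemma}\label{lem:holder}
Let $(\mathcal C,\Phi,s)$ be admissible. Let $F:[q]^n\to\R_+$ be such that $\mathbf F=(F(X^a))_{a\in[q]}$ always lies in $\mathcal C$. Then, for every $v\in\R_+^n$,
\[
\E[v_J\,\Phi(\mathbf F)]\le\Big(\sum_jp_jv_j^s\Big)^{1/s}\Phi(\E\mathbf F).
\]
\end{lemma}

\begin{lemma}\label{lem:adm}
For $z\in\R_+^q$, let $\bar z$ and $\operatorname{var}(z)=\frac1q\sum_a(z_a-\bar z)^2$ be the mean and variance of its coordinates. The following choices are admissible:
\begin{enumerate}
\item[(a)] $\mathcal C=\R_+^q$, $\Phi(z)=\prod_az_a^{1/q}$ and $s=q$;
\item[(b)] $\Phi(z)=(\bar z^2-(q-1)\operatorname{var}(z))^{1/2}$, on the set $\mathcal C\subset\R_+^q$ where this is real, and $s=2$.
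\end{enumerate}
In both cases $\Phi(z)\le\bar z$, with equality for constant vectors.
\end{lemma}

With choice (a), Lemma~\ref{lem:holder} is an adaptive form of Finner's inequality \cite{finner}: given the past, each coin affects at most $q$ of the $q+1$ objects $J,X^1,\dots,X^q$.

Next we use the privacy blanket of \cite{blanket}. For $\lambda\in\{1,1/2\}$, let $\beta(y)=\lambda\min_xR(y|x)$ and $\gamma=\sum_y\beta(y)$. Define a channel with an additional erasure symbol by
\[
\tilde R(\bot|x)=\gamma,\qquad\tilde R(y|x)=R(y|x)-\beta(y).
\]
Let $\tilde Y$ be the output of the network with this channel, and let $M=\{j:\tilde Y_j=\bot\}$. We generate $Y$ from $\tilde Y$ by replacing each $\bot$ with an independent draw from $\beta/\gamma$, and call this kernel $Q(y|\tilde y)$. For an erased position $j$ of $\tilde y$, the quantity
\[
W_j(\tilde y)=\Pb(\tilde Y=\tilde y,\ J=j)
\]
does not depend on $x_i$.

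\begin{lemma}\label{lem:blanket}
For two inputs $a,c$, let $f=(R(\cdot|a)-R(\cdot|c))/\beta$. Then $|f|\le\kappa/\lambda$, $f$ has mean zero under $\beta/\gamma$, and
\[
P_a(y)-P_c(y)=\sum_{\tilde y}Q(y|\tilde y)\sum_{j:\,\tilde y_j=\bot}W_j(\tilde y)f(y_j).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\lambda=1$ in case (a) and $\lambda=1/2$ in case (b), with the corresponding choice from Lemma~\ref{lem:adm}. Fix $\tilde y$ and let $F(x)=\prod_j\tilde R(\tilde y_j|x_j)$. In case (b), the entries of $\mathbf F$ lie in an interval $[b,(1+2\kappa)b]$ with $b\ge0$. Their variance is thus at most $\kappa^2b^2$, so $\mathbf F\in\mathcal C$.

Let $\bar P$ and $\bar\E$ refer to the experiment in which $x_i$ is uniform on $[q]$. Then $\Phi(\E\mathbf F)\le\bar P(\tilde y)$. On the event $J\in M$, the entries of $\mathbf F$ are equal. Lemma~\ref{lem:holder}, with $v_j=W_j^{r-1}$ on $M$ and $v_j=0$ elsewhere, therefore gives
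\[
\sum_{j\in M}W_j^r\le\mu^{1/s}\Big(\sum_{j\in M}W_j^r\Big)^{1/s}\bar P(\tilde y).
\]
In other words, the weights $u_j=W_j/\bar P(\tilde y)$, $j\in M$, satisfy $\|u\|_r\le\mu^{1/s}$ for every possible $\tilde y$. By Lemma~\ref{lem:blanket},
\[
\Delta_{ac}(Y):=\frac{P_a(Y)-P_c(Y)}{\bar P(Y)}=\bar\E\Big[\sum_{j\in M}u_jf(Y_j)\,\Big|\,Y\Big].
\]
Given $\tilde Y$, the variables $f(Y_j)$, $j\in M$, are independent, centered and bounded by $\kappa/\lambda$. For $x\ge0$ we have $\log\cosh x\le x^r/r$, because $\tanh x\le\min(1,x)\le x^{r-1}$. With $\sigma=\kappa\mu^{1/s}/\lambda$, Jensen's inequality yields
\[
\log\bar\E e^{x\Delta_{ac}}\le(x\sigma)^r/r,\qquad x\ge0.
\]
Hence $\bar P(\Delta_{ac}>t)\le\exp(-(t/\sigma)^s/s)$.

Choose $t=\eps/2=\frac32\sigma L^{1/s}$. Since $(3/2)^s\ge s$, this probability is at most $\delta/q^3$. As $P_a\le q\bar P$, the event that some pair of inputs has $\Delta>t$ has probability at most $\delta$ under every $P_a$. Outside this event, the numbers $P_a(y)/\bar P(y)$ average to $1$ and differ by at most $t\le1/2$. Thus $P_a(y)/P_c(y)\le1+t/(1-t)\le e^\eps$.
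\end{proof}

Theorem~\ref{thm:main} deteriorates as $q$ grows. The next result is quantitatively weaker, but it is uniform over all alphabets.

\begin{theorem}[Criterion for Amplification]\label{thm:all}
For any $\eps_0$-LDP randomizer, any swap network with $\mu<1$, and any inputs,
\[
\mu\TV\big(R(\cdot|a),R(\cdot|c)\big)\le\TV(P_a,P_c)\le\frac{20\,\kappa K^3}{\log(1/\mu)}.
\]
\end{theorem}

Along a sequence of networks, the leakage of a nonconstant randomizer therefore tends to zero if and only if $\mu\to0$. The proof, given in the appendix, rests on the following bound.

\begin{lemma}\label{lem:info}
For any $\eps_0$-LDP randomizer, any swap network and any fixed inputs, $I(J;Y)\le K^3$.
\end{lemma}

\section{The Rate on Each Network}

When $\p$ is uneven, $\|\p\|^2$ can be as small as about $\mu^2$. In this section, we show that $\|\p\|^2$ is the exact measure of amplification for randomized response.

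\begin{theorem}[Rate for Binary Randomizers]\label{thm:l2}
For any binary $\eps_0$-LDP randomizer and any swap network, user $i$ is $\rho$-zCDP with
\[
\rho=64K^{10}\kappa^2\|\p\|^2 .
\]
Conversely, on any swap network, $\rho$-zCDP for binary randomized response requires $\rho\ge\frac12\log(1+\kappa^2\|\p\|^2/K)$.
\end{theorem}

In particular, for $\eps_0\le1$ the optimal $\rho$ is $\Theta(\eps_0^2\|\p\|^2)$, with absolute constants.

By Lemma~\ref{lem:basic}, it suffices to treat randomized response on $\{0,1\}$, with flip probability $\eta=1/(K+1)$. For $a\in\{0,1\}$, define
\[
f_a(z)=\E\prod_jz_j^{X^a_j},\quad\varphi=f_1/f_0,\quad\psi(h)=\log\varphi(e^h),
\]
where the exponential is taken coordinatewise. Let $m_a(h)$ and $\mathbf C_a(h)$ be the mean and covariance of $X^a$ after its law is tilted by $e^{\langle h,X^a\rangle}$. Then
\[
\omega:=\nabla\psi=m_1-m_0,\qquad\mathbf H:=\nabla^2\psi=\mathbf C_1-\mathbf C_0,
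\]
and $\omega(0)=\p$. The privacy loss is $\log(P_1(y)/P_0(y))=\psi(h(y))$, where $h_j(y)=\eps_0(2y_j-1)$. The next three lemmas show that this loss is concave in $y$, that its gradient is small on average, and that these two facts control its upper tail.

\begin{lemma}\label{lem:concave}
The function $\varphi$ is concave on $(0,\infty)^n$. At every $h$, we have $\omega\ge0$, $\operatorname{tr}(\mathbf H^2)\le\|\omega\|^2$ and $\mathbf C_1\preceq\frac12\mathbf I$.
\end{lemma}

\begin{lemma}\label{lem:grad}
For $Y\sim P_0$, $\E\|\omega(h(Y))\|^2\le4K^8\|\p\|^2$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $Y$ be obtained by running a swap network on independent bits. If $g:[0,1]^n\to\R$ is smooth, concave and nondecreasing in each coordinate, then
\[
\log\E e^{g(Y)}\le\E g(Y)+\E\|\nabla g(Y)\|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
Extend the privacy loss to $[0,1]^n$ by $\ell(y)=\log\varphi(z)$, where $z_j=K^{-1}+(K-K^{-1})y_j$. By Lemma~\ref{lem:concave}, $\ell$ is concave and
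\[
0\le\partial_j\ell=(K-K^{-1})\,\omega_j/z_j\le2K\kappa\,\omega_j .
\]
Under $P_0$, we have $\E\ell\le0$, and Lemma~\ref{lem:grad} gives $\E\|\nabla\ell\|^2\le V:=16K^{10}\kappa^2\|\p\|^2$. Lemma~\ref{lem:conc} with $g=\alpha\ell$ yields
\[
D_\alpha(P_1\|P_0)=\frac{\log\E e^{\alpha\ell(Y)}}{\alpha-1}\le\frac{\alpha^2V}{\alpha-1}.
\]
This is at most $2\alpha V$ for $\alpha\ge2$. For $\alpha<2$, use $D_\alpha\le D_2\le4V$. Complementing all bits gives the same bound for $D_\alpha(P_0\|P_1)$.

For the converse, give input $0$ to all other users. Then $P_0$ is a product measure and $P_1(y)/P_0(y)=\sum_jp_jK^{2y_j-1}$. Under $P_0$, each $K^{2Y_j-1}$ has mean $1$ and variance $\kappa^2/K$. Therefore $D_2(P_1\|P_0)=\log(1+\kappa^2\|\p\|^2/K)$.
\end{proof}

\section{Lower Bounds}

For large $\eps_0$, the bound for a perfect shuffler grows like $e^{\eps_0/2}$ and does not depend on the alphabet. In this section, we show that swap networks can lose both properties even when $\p$ is uniform.

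\begin{theorem}\label{thm:lower}
(a) Let $B=\lceil K\rceil$ and $n=NB$ for an integer $N$, and assume $54\le\log(1/\delta)\le N/(2B)$. There is a swap network with $\mu=1/n$ on which $(\eps,\delta)$-privacy of binary randomized response requires
\[
e^\eps-1\ge\frac{\kappa}{10}\sqrt{\mu\log(1/\delta)}-\sqrt\delta .
\]
(b) For each $q\ge2$, there is $c_q>0$ with the following property. For every $K\ge4q^3$, there is a swap network with $1/\mu=n\ge c_qK^{q/2}$ on which $(\eps,1/2)$-privacy of $q$-ary randomized response requires $e^\eps\ge c_q\sqrt K$.
\end{theorem}

Part (a) matches Theorem~\ref{thm:main}(a) for $q=2$. It is a quantitative form of the obstruction to two-round shuffling in \cite[Theorem~5]{bbg}.

\begin{remark}
Fix $q$ and $\delta\le1/2$, and let $K$ grow. By Theorem~\ref{thm:main}, spreading uniformly over $\mathcal O(K^q)$ positions always gives $\eps\le1$. By part (b), order $K^{q/2}$ positions may not suffice. In particular, the exponent $1/q$ of $\mu$ in Theorem~\ref{thm:main}(a) cannot be replaced by any number above $2/q$.
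\end{remark}

\section{Applications to Network Topologies}

\paragraph{Asynchronous Gossip} Place the users on a connected graph with degrees $d_u$. Each node has a secret Poisson clock of rate $1$. When it rings, the node exchanges its current message with a uniformly chosen neighbor. Swapping of this kind is used to estimate pairwise statistics and ranks \cite{colin,vanelst}. As in those works, a single message performs a random walk. Here $\p$ is the $i$th column of $e^{-t\mathbf L}$, where $\mathbf L$ is the Laplacian with edge weights $\lambda_{uv}=1/d_u+1/d_v$.

Running edge $e$ alone for time $t/N$ is a swap with probability $(1-e^{-2\lambda_et/N})/2$. By the Lie product formula, the permutation at time $t$ is a limit in law of swap networks. Theorems~\ref{thm:main}--\ref{thm:l2} therefore apply by continuity.

\begin{lemma}\label{lem:heat}
On every connected graph, at time $t>0$, we have $\mu\le\max(2/n,4/\sqrt t)$. We also have $\mu\le1/n+e^{-ct}$, where $c$ is the spectral gap of $\mathbf L$.
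\end{lemma}

For binary randomizers, every user is thus $(\eps,\delta)$-private with
\[
\eps=6\kappa\sqrt{\log(8/\delta)}\,\max(n^{-1/2},t^{-1/4}),
\]
whenever this is at most $1$. Above the floor $n^{-1/2}$, the time needed to reach a privacy target depends on neither the graph nor $n$. On a cycle, $\|\p\|^2$ is of order $t^{-1/2}$ for $1\le t\le n^2$, so Theorem~\ref{thm:l2} shows that the corresponding zCDP rate cannot be improved. On any graph, the rate $n^{-1/2}$ is reached by time $(\log n)/c$.

\paragraph{Butterfly Networks} Let $n=2^d$, and in layer $k$ apply fair swaps to all pairs of addresses that differ only in bit $k$. After $k$ layers, $\mu=2^{-k}$, the smallest possible value at that depth. For binary randomizers with $\eps_0=\mathcal O(1)$, and in the setting of Theorem~\ref{thm:main}(b) with fixed $q$, one pass therefore attains the rate of a perfect shuffler. Yet one pass can produce at most $n^{n/2}$ of the $n!$ permutations.

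\paragraph{Alternating Shuffles} Shuffling the rows and then the columns of a square array gives $\mu=1/n$. For binary randomizers, we obtain $\eps=3(e^{\eps_0}-1)\sqrt{\log(8/\delta)/n}$. This replaces the factor $e^{5\eps_0/2}\log(1/\delta)$ of \cite{bbg}, which holds for all randomizers, by $e^{\eps_0}\sqrt{\log(1/\delta)}$. It meets their lower bound on the exponent.

\section{Conclusion}

Whether a network of independent swaps amplifies privacy is decided by the motion of one message. For binary randomizers, we obtained the optimal worst-case guarantee in all parameters and, for fixed $\eps_0$, the optimal order on each network. Two quantitative questions remain. For fixed $q\ge3$ and fixed large $\eps_0$, we prove the rate $\mu^{1/q}$ and do not know whether $\mu^{1/2}$ holds. For unrestricted alphabets, we prove only a logarithmic rate in total variation.

\section{Technical Appendix}

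We begin with elementary reductions and the known results that we use. The deferred proofs follow in order.

\subsection{Preliminary Results}

\begin{lemma}\label{lem:basic}
(a) An $(\eps,\delta)$ or zCDP guarantee that holds for all $\eps_0$-LDP channels with $q$ inputs holds for all randomizers of order $q$. For $q=2$, it suffices that it hold for randomized response.
(b) A uniform shuffle of any set of positions is a swap network.
\end{lemma}

\begin{proof}
(a) Let each user first draw a row of the underlying $q$-input channel. The two output laws are then mixtures, with common weights, of output laws whose inputs differ only at $i$. Both guarantees are preserved by such mixtures. For two rows $R_0,R_1$, the formula $(KR_b-R_{1-b})/\kappa$ defines a channel with input $b$. Applying it after randomized response gives $R$ (see also \cite{kov}), and this post-processing commutes with permutations.

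(b) This is well known \cite{angel}. For $k=1,\dots,B-1$ in turn, swap positions $k$ and $k+1$ with probability $k/(k+1)$. Position $B$ then holds a uniformly chosen message. Repeat on the first $B-1$ positions.
\end{proof}

A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. We use the following facts.

(F1) If $f$ is multi-affine and stable, $\tau$ transposes two variables and $\theta\in[0,1]$, then $(1-\theta)f+\theta f\circ\tau$ is stable \cite[Theorem~4.20]{bbl}.

(F2) A real rational function with nonnegative imaginary part on the upper half-plane has the form $a\zeta+b-\sum_lc_l/(\zeta-\zeta_l)$, with $a,c_l\ge0$ and $b,\zeta_l$ real. This is the rational case of the Nevanlinna representation.

(F3) If $T\sim\mathrm{Bin}(N,\pi)$, $0<\pi,u\le1/2$ and $u^2\pi N\ge3$, then $\Pb(T\ge(1+u)\pi N)\ge e^{-9u^2\pi N}$ \cite{klein}.

\subsection{Proof of Lemma~\ref{lem:holder}}

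\begin{proof}
Let $\E_k$ denote expectation given $\xi_1,\dots,\xi_k$. Put $T_k=\E_kv_J^s$ and $Z_k=\E_k\mathbf F\in\mathcal C$. Then $T_k$ depends only on the position of message $i$ after step $k$. Likewise, coordinate $a$ of $Z_k$ depends only on the arrangement of inputs after step $k$ when $x_i=a$. We show that $T_k^{1/s}\Phi(Z_k)$ is a supermartingale. Comparing $k=0$ with $k=m$ then proves the lemma.

Fix the first $k-1$ coins. If message $i$ is not in $e_k$, then $T_k=T_{k-1}$, and the claim follows from the concavity of $\Phi$.

Otherwise, let $a$ be the input attached to the other message in $e_k$. When $x_i=a$, the swap exchanges two equal inputs. So the two possible values of $Z_k$ agree in coordinate $a$. By H\"older's inequality and admissibility,
\begin{align*}
\E_{k-1}[T_k^{1/s}\Phi(Z_k)]&\le T_{k-1}^{1/s}\big(\E_{k-1}\Phi(Z_k)^r\big)^{1/r}\\
&\le T_{k-1}^{1/s}\,\Phi(Z_{k-1}).\qedhere
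\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:adm}}

\begin{proof}
(a) Geometric means are concave and at most the arithmetic mean. With one coordinate fixed, $\Phi^r=\prod_az_a^{1/(q-1)}$ is a nonnegative multiple of the geometric mean of the others.

(b) The function $(t,w)\mapsto(t^2-\|w\|^2)^{1/2}$ is concave on the cone $t\ge\|w\|$, and $\Phi$ is its composition with a linear map. Moreover,
\[
q\,\Phi(z)^2=\Big(\sum_az_a\Big)^2-(q-1)\sum_az_a^2 .
\]
By Cauchy--Schwarz, this quadratic form is nonpositive on every direction with a zero coordinate. Hence $\Phi^2$ is concave along such directions. The comparison with $\bar z$ is immediate.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:blanket}}

\begin{proof}
Both $R(y|a)$ and $R(y|c)$ lie in $[\beta(y)/\lambda,K\beta(y)/\lambda]$, and both sum to one over $y$. This gives the two properties of $f$. Next,
\[
P_a(y)-P_c(y)=\E\Big[f(y_J)\beta(y_J)\prod_{l\ne J}R(y_l|X^c_l)\Big].
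\]
Write $\beta(y_J)=\gamma\,Q(y_J|\bot)$, and for $l\neq J$ write $R(y_l|X_l^c)=\sum_{\tilde y_l}\tilde R(\tilde y_l|X_l^c)Q(y_l|\tilde y_l)$. Expanding the product and summing over the values of $J$ gives the identity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}

\begin{proof}
Let $S_k$ be the position of message $i$ after step $k$. By the chain rule, $I(J;Y)\le\sum_kI(S_k;Y\mid S_{<k})$. Given $S_{<k}$, the position $S_k$ is determined if $S_{k-1}\notin e_k$, and is otherwise equivalent to $\xi_k$. Since $\xi_k$ is independent of $\xi_{<k}$, conditioning further on $\xi_{<k}$ can only increase its mutual information with $Y$. Thus
\begin{equation}\label{eq:chain}
I(J;Y)\le\sum_k\E\big[\mathbb I_{\{S_{k-1}\in e_k\}}I_k\big],
\end{equation}
where $I_k$ is the mutual information of $\xi_k$ and $Y$ at the realized value of $\xi_{<k}$.

We use the clone decomposition of \cite{clones}. Let $\nu=R(\cdot|x_i)$. Mark user $i$, and mark every other user independently with probability $1/K$. Marked users draw their message from $\nu$. An unmarked user $l$ draws from $(KR(\cdot|x_l)-\nu)/\kappa$. This leaves the joint law of the coins and $Y$ unchanged.

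Let $\mathcal G$ be generated by the marks and the trajectories of all unmarked messages. The probability vectors $w_k=\Pb(J=\cdot\mid\mathcal G,\xi_{\le k})$ form a martingale, so
\begin{equation}\label{eq:qv}
\sum_k\E\|w_k-w_{k-1}\|^2\le1 .
\end{equation}

Now condition on a value of $\xi_{<k}$ with $S_{k-1}\in e_k$, and assume $\theta=\theta_k\in(0,1)$, since otherwise $I_k=0$. Let $l$ be the owner of the other message in $e_k$. Let $A$ be the event that $l$ is marked, and write $\E_A$ for expectation given $A$. For $b\in\{0,1\}$, let $J^b$ be the final position of message $i$ when $\xi_k$ is set to $b$. Message $l$ then ends at $J^{1-b}$.

Changing $\xi_k$ affects only the trajectories of $i$ and $l$. Hence, on $A$, this coin is independent of $\mathcal G$ and the later coins jointly. Writing $w^b$ for the law of $J^b$ given $\mathcal G$, we have $w_k=w^{\xi_k}$ on $A$. Therefore
\begin{equation}\label{eq:inc}
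\E\|w_k-w_{k-1}\|^2\ge K^{-1}\theta(1-\theta)\,\E_A\|w^1-w^0\|^2 .
\end{equation}

Let $Q_b$ be the law of $Y$ given $\xi_k=b$, and let $Q_A$ be its law given $A$. Put $g=R(\cdot|x_l)/\nu-1$, which under $\nu$ has mean zero and variance at most $K$. Then
\[
Q_b(y)=\E_A\big[(1+g(Y_{J^{1-b}}))\,\mathbb I_{\{Y=y\}}\big].
\]
Given $\mathcal G$, the array $Y$ is independent of the coins, and its entries at the final positions of marked messages are i.i.d.\ with law $\nu$. Consequently,
\[
\frac{Q_0(Y)-Q_1(Y)}{Q_A(Y)}=\E_A\Big[\sum_j(w^1_j-w^0_j)g(Y_j)\,\Big|\,Y\Big],
\]
and Jensen's inequality gives $\sum_y(Q_0-Q_1)^2/Q_A\le K\,\E_A\|w^1-w^0\|^2$.

The law $\bar Q=(1-\theta)Q_0+\theta Q_1$ of $Y$ is at least $Q_A/K$. Bounding relative entropy by the $\chi^2$ divergence,
\begin{align*}
I_k&\le\theta(1-\theta)\sum_y(Q_0-Q_1)^2/\bar Q\\
&\le K^2\theta(1-\theta)\,\E_A\|w^1-w^0\|^2 .
\end{align*}
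Together with \eqref{eq:chain}, \eqref{eq:qv} and \eqref{eq:inc}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
The marginals of $Y_j$ under $P_a$ and $P_c$ differ by $p_j(R(\cdot|a)-R(\cdot|c))$. This gives the lower bound.

For the upper bound, take $\lambda=1/2$ and $x_i=c$, and let $w_j=\Pb(J=j\mid\tilde Y)$. By Lemma~\ref{lem:blanket},
\[
\TV(P_a,P_c)\le\tfrac12\E\Big|\sum_{j\in M}w_jf(Y_j)\Big|,\qquad|f|\le2\kappa .
\]
Given $\tilde Y$, the terms with $w_j\le\sqrt\mu$ have a centered sum with variance at most $4\kappa^2\sqrt\mu$. The other terms have expected total weight $\Pb(w_J>\sqrt\mu)$. Hence
\[
\TV(P_a,P_c)\le\kappa\big(\mu^{1/4}+\Pb(w_J>\sqrt\mu)\big).
\]
The likelihood ratios of $\tilde R$ are at most $2K$. So Lemma~\ref{lem:info} gives $\E\log(w_J/p_J)=I(J;\tilde Y)\le8K^3$. The negative part of $\log(w_J/p_J)$ has mean at most $\E[p_J/w_J]\le1$. Since $p_J\le\mu$, Markov's inequality yields
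\[
\Pb(w_J>\sqrt\mu)\le2(8K^3+1)/\log(1/\mu).
\]
We conclude using $\mu^{1/4}\le2/\log(1/\mu)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:concave}}

\begin{proof}
Concavity of such ratios is classical for hyperbolic polynomials \cite{bgls}; we include a short argument. Let $A$ be the set of other users with input $1$. Before any swap, $\zeta f_0(z)+f_1(z)$ equals $(\zeta+z_i)\prod_{l\in A}z_l$, which is stable in $(\zeta,z)$. By (F1), this polynomial and $f_0$ remain stable after all swaps. Hence $\operatorname{Im}\varphi(z)\ge0$ whenever all $\operatorname{Im}z_j>0$.

Fix $z\in(0,\infty)^n$ and $v\in\R^n$. Then (F2) applies to $\zeta\mapsto\varphi(v+\zeta z)$. Since $\varphi$ is homogeneous of degree one, as $\zeta\to\infty$ this function equals
\[
\zeta\varphi(z)+\langle\nabla\varphi(z),v\rangle+\frac{v^\top\nabla^2\varphi(z)v}{2\zeta}+\mathcal O(\zeta^{-2}).
\]
Comparing coefficients gives $v^\top\nabla^2\varphi(z)v=-2\sum_lc_l\le0$. Thus $\varphi$ is concave, and so is $\log\varphi$. The chain rule then gives $\mathbf H\preceq\mathbf D:=\diag(\omega)$.

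Complementing the inputs of the other users replaces $\varphi(z)$ by $1/\varphi(1/z)$, and $\psi(h)$ by $-\psi(-h)$. The same inequality for that system, at $-h$, reads $-\mathbf H\preceq\mathbf D$. It follows that $\omega\ge0$ and
\[
\|\omega\|^2-\operatorname{tr}(\mathbf H^2)=\operatorname{tr}\big((\mathbf D-\mathbf H)(\mathbf D+\mathbf H)\big)\ge0 .
\]
Finally, start from the all-zero input and switch users to $1$ one at a time. Summing the inequalities $\mathbf H\preceq\mathbf D$ gives $\mathbf C_1\preceq\diag(m_1)$. By complementation, $\mathbf C_1\preceq\mathbf I-\diag(m_1)$. Averaging these two bounds gives $\mathbf C_1\preceq\frac12\mathbf I$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:grad}}

\begin{proof}
We use stochastic localization \cite{eldan}. Let $G_t=tX+B_t$, where $X$ is the final arrangement and $B$ is an independent Brownian motion in $\R^n$. Consider two experiments. In the first, only $G$ is observed, and we set $h_0=0$. In the second, $Y$ is also observed, and we set $h_0=h(Y)$.

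In both cases, put $h_t=h_0+G_t-\frac t2\mathbf 1$. At time $t$, the posterior law of $X^a$ is its tilt by $h_t$, and the log-likelihood ratio of $x_i=1$ to $x_i=0$ is $\psi(h_t)$. For $x\in\{0,1\}^n$, we have $de^{\langle h_t,x\rangle}=e^{\langle h_t,x\rangle}\langle x,dG\rangle$. It\^o's formula therefore gives
\begin{align*}
dm_a&=\mathbf C_a(dG-m_a\,dt),\\
d\log f_a(e^{h_t})&=\langle m_a,dG\rangle-\tfrac12\|m_a\|^2dt .
\end{align*}
Under $x_i=0$, the innovation $d\tilde B=dG-m_0\,dt$ is a Brownian motion in the filtration of the observations. Subtracting the equations for $a=1$ and $a=0$,
\[
d\omega=\mathbf H\,d\tilde B-\mathbf C_1\omega\,dt,\qquad d\psi=\langle\omega,d\tilde B\rangle-\tfrac12\|\omega\|^2dt .
\]
All coefficients are bounded. By Lemma~\ref{lem:concave}, $v(t)=\E\|\omega(h_t)\|^2$ satisfies
\[
v'=\E\operatorname{tr}(\mathbf H^2)-2\,\E[\omega^\top\mathbf C_1\omega]\in[-v,v].
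\]
The relative entropy of the observations under $x_i=0$ with respect to $x_i=1$ is $-\E\psi(h_t)$, and it grows at rate $v/2$.

In the first experiment, $v(0)=\|\p\|^2$, so the relative entropy at time $t$ is at most $\frac12(e^t-1)\|\p\|^2$. In the second, the relative entropy at time $\log2$ is at least $\frac14\E\|\omega(h(Y))\|^2$.

Choose $t_0$ such that a standard normal variable exceeds $\sqrt{t_0}/2$ with probability $\eta$. Then $\eta\le\frac12e^{-t_0/8}$, so $e^{t_0}\le K^8$. Thresholding $G_{t_0}$ at $t_0/2$ produces randomized response on $X$, and the later increments of $G$ carry fresh noise. Thus the first experiment at time $t_0+\log2$ can simulate the second at time $\log2$. By data processing, $\frac14\E\|\omega(h(Y))\|^2\le K^8\|\p\|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}

For independent coordinates, inequalities of this type are due to Samson \cite{samson}. We first prove an entropy inequality, related to those known for strongly log-concave measures \cite{cgm}. We then apply the Hamilton--Jacobi argument of \cite{bgl}.

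\begin{proof}
Let $\Psi(a,b)=a\log(a/b)-a+b$, which is jointly convex. Let $y^{j}$ be $y$ with coordinate $j$ set to $1$. For $F>0$, put $\Gamma F(y)=\sum_j\Psi(F(y),F(y^j))$ and $\Ent F=\E[F\log F]-\E F\log\E F$. We claim that
\begin{equation}\label{eq:ent}
\Ent F(Y)\le\E\,\Gamma F(Y).
\end{equation}
For independent bits, this follows from tensorization of entropy and the formula $\Ent F=\min_{b>0}\E\Psi(F,b)$.

Suppose that \eqref{eq:ent} holds for $Y$, and let $Y'$ be obtained by applying a transposition $\tau$ with probability $\theta$. Put $\bar F=(1-\theta)F+\theta F\circ\tau$. Then $\Ent F(Y')=\Ent\bar F(Y)+\E\Delta(Y)$, where $\Delta(y)$ is the entropy of $F(Y')$ given $Y=y$. Since $(\Gamma F)\circ\tau=\Gamma(F\circ\tau)$, it suffices to show that
\[
\Gamma\bar F+\Delta\le(1-\theta)\Gamma F+\theta\,\Gamma(F\circ\tau).
\]
Without $\Delta$, this holds term by term by convexity. If the two swapped coordinates of $y$ are equal, then $\Delta(y)=0$. Otherwise, let $j$ be the one with $y_j=0$. Then $\tau$ fixes $y^j$, so in term $j$ the second argument of $\Psi$ is the same on both sides. The gap in that term is exactly $\Delta(y)$. This proves \eqref{eq:ent} by induction.

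For $t\in[1/2,2]$ and $y\in\R^n$, define
\[
u_t(y)=\max_{z\in[0,1]^n}\big\{g(z)-\|z-y\|^2/(2t)\big\}.
\]
The maximizer is unique, and $u_t$ is concave and differentiable, with $\partial_tu_t=\frac12\|\nabla u_t\|^2$. For $y\in\{0,1\}^n$ with $y_j=0$,
\[
0\le u_t(y^j)-u_t(y)\le\min\{1,\partial_ju_t(y)\}.
\]
For the lower bound, set coordinate $j$ of the maximizer for $y$ to $1$ and use monotonicity of $g$. Using the maximizer for $y^j$ at $y$ gives the upper bound $1/(2t)\le1$. The other upper bound is concavity.

We have $\Psi(a,ae^x)=a(e^x-1-x)\le\frac34ax^2$ for $x\in[0,1]$. So, for $b\in(0,1]$, \eqref{eq:ent} gives
\[
\Ent e^{bu_t}\le\tfrac34b^2\,\E\big[\|\nabla u_t\|^2e^{bu_t}\big].
\]
Let $b=b(t)=\frac23(2-t)$ and $k(t)=b^{-1}\log\E e^{bu_t}$ for $t<2$. Then
\[
k'(t)\,\E e^{bu_t}=\tfrac12\E\big[\|\nabla u_t\|^2e^{bu_t}\big]-\frac{2}{3b^2}\Ent e^{bu_t}\ge0 .
\]
Since $u_{1/2}\ge g$ on the cube, we obtain $\log\E e^g\le k(1/2)\le\lim_{t\uparrow2}k(t)=\E u_2$. Finally, concavity of $g$ gives $u_2\le g+\|\nabla g\|^2$ on the cube.
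\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Both parts use the following construction. The positions are the points $z$ of $\prod_{h=1}^d\{0,\dots,B_h-1\}$. For $h=d,d-1,\dots,1$ in this order, round $h$ shuffles each line in direction $h$ uniformly. Then $\p$ is uniform. User $i$ starts at the origin. Every other position $z$ receives the label $\min\{h:z_h\ne0\}$.

A \emph{block of height $h$} is a set of positions with $z_{h+1},\dots,z_d$ fixed. Its \emph{guest} is the label at its corner $z_1=\dots=z_h=0$ once rounds $d,\dots,h+1$ are complete. In round $h$, the line through that corner holds the guest and $B_h-1$ copies of the label $h$. Every other line of the block has a constant label. So one sub-block of height $h-1$, the \emph{carrier}, inherits the guest, and the other sub-blocks have guest $h$. At height $0$, the guest is the final label. Given the coins, disjoint blocks have independent outputs.

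(a) Take $d=2$, $B_1=B$ and $B_2=N$. Let label $1$ stand for input $1$ and label $2$ for input $0$. A block of height $1$ outputs only ones with probability $\pi=\eta(1-\eta)^{B-1}$ if its guest has input $0$, and with probability $K\pi$ otherwise. Note that $1/(2eB)\le\pi\le1/2$.

Let $T$ count these all-one blocks. Under $P_0$, we have $T\sim\mathrm{Bin}(N,\pi)$. Under $P_1$, one of the $N$ trials has success probability $K\pi$ instead. The likelihood ratio of $T$ is therefore $1+\kappa(T/N-\pi)/(1-\pi)$.

Let $u^2=\log(1/\delta)/(18\pi N)$ and $A=\{T\ge(1+u)\pi N\}$. The assumptions give $u\le1/2$ and $u^2\pi N\ge3$. By (F3), $P_0(A)\ge\sqrt\delta$. Also $P_1(A)\ge(1+\kappa\pi u)P_0(A)$. Privacy thus requires $e^\eps-1\ge\kappa\pi u-\sqrt\delta$. To finish, note that $\pi^2u^2\ge\log(1/\delta)/(36en)$ and $36e<100$.

(b) Take $d=q-1$, $B_d=\lfloor K/(8q)\rfloor$, and $B_h=B=\lfloor\sqrt{K/(4q^3)}\rfloor$ for $h<d$. Use the labels as inputs, and let $x_i\in\{q-1,q\}$. Every block of height $h<d$ then has a guest larger than $h$.

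Assign a set of symbols to each such block. At height $0$, it consists of the observed output. At height $h\ge1$, take the union of the sets of those sub-blocks whose set does not contain $h$. If all these sets contain $h$, take the union of all of them.

Condition on the coins. Let $\sigma_h$ be the largest probability that the set of a block of height $h$ misses its guest. Let $\phi_h$ be the largest probability that it contains a given symbol $a>h$ other than its guest. Both $\sigma_0$ and $\phi_0$ are at most $q/K$.

The guest is missed only if the carrier misses it, or if the carrier's set contains $h$ while another sub-block misses $h$. A wrong symbol $a$ appears only if the carrier's set contains $a$, or another sub-block misses $h$, or the carrier's set contains $h$ while another set contains $a$. By independence,
\begin{align*}
\sigma_h&\le\sigma_{h-1}(1+B\phi_{h-1}),\\
\phi_h&\le\phi_{h-1}(1+B\phi_{h-1})+B\sigma_{h-1}.
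\end{align*}
Let $\chi=1+1/(2q)$, so that $\chi^h\le2$ for $h\le q$. By induction, for $h<d$,
\[
\sigma_h\le\chi^hq/K,\qquad\phi_h\le(1+hB)\chi^hq/K .
\]
Indeed, these bounds imply $B\phi_h\le2q^2B^2/K\le1/(2q)$, which gives the next step.

Let $A$ be the event that the sets of all $B_d$ blocks of height $d-1$ contain $q-1$. If $x_i=q-1$, all these blocks have guest $q-1$, so $P_{q-1}(A)\ge1-B_d\sigma_{d-1}\ge3/4$. If $x_i=q$, one of them has guest $q$, so $P_q(A)\le\phi_{d-1}\le1/(2qB)$. Hence $(\eps,1/2)$-privacy requires $e^\eps\ge qB/2$. Since $n=B^{q-2}B_d$, the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:heat}}

\begin{proof}
The second bound follows from the spectral decomposition of $\mathbf L$. For the first, we use Nash's method \cite{nash}. The function $V(t)=\|\p\|^2$ satisfies $V'=-2\mathcal E$, where $\mathcal E=\sum_{\{u,v\}}\lambda_{uv}(p_u-p_v)^2$ is a sum over edges.

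Suppose that $V>2/n$, and let $S=\{j:p_j\ge\mu/2\}$. Since $\mu\ge V$, we have $|S|\le2/\mu<n$. Take a shortest path $u_0,\dots,u_l$ from a maximizer of $\p$ to the complement of $S$. All neighbors of $u_0,\dots,u_{l-2}$ lie in $S$, and any vertex is adjacent to at most three vertices of the path. So the first $l-1$ edges have total resistance at most $\sum_{k\le l-2}d_{u_k}\le3|S|$.

If $u_{l-1}$ has $o\ge1$ neighbors outside $S$, the edges to them have total weight at least $o/(o+|S|-1)\ge1/|S|$. By Cauchy--Schwarz,
\[
\mathcal E\ge\frac{(\mu/2)^2}{4|S|}\ge\frac{V^3}{32}.
\]
Thus $(V^{-2})'\ge1/8$ as long as $V>2/n$. As $V$ is nonincreasing, $V(t)\le\max(2/n,\sqrt{8/t})$ from every starting node. Each entry of $e^{-t\mathbf L}$ is an inner product of two columns of $e^{-t\mathbf L/2}$, which gives the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{erlingsson} \'U. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta, ``Amplification by shuffling: From local to central differential privacy via anonymity,'' \emph{SODA}, 2019.
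\bibitem{cheu} A. Cheu, A. Smith, J. Ullman, D. Zeber and M. Zhilyaev, ``Distributed differential privacy via shuffling,'' \emph{EUROCRYPT}, 2019.
\bibitem{blanket} B. Balle, J. Bell, A. Gasc\'on and K. Nissim, ``The privacy blanket of the shuffle model,'' \emph{CRYPTO}, 2019.
\bibitem{clones} V. Feldman, A. McMillan and K. Talwar, ``Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling,'' \emph{FOCS}, 2021.
\bibitem{czumaj} A. Czumaj, ``Random permutations using switching networks,'' \emph{STOC}, 2015.
\bibitem{mironov} I. Mironov, ``Mixing time of the random-pair Monte shuffle,'' arXiv:2611.03959, 2026.
\bibitem{gordon} S. D. Gordon, J. Katz, M. Liang and J. Xu, ``Spreading the privacy blanket: Differentially oblivious shuffling for differential privacy,'' \emph{ACNS}, 2022.
\bibitem{zhou} M. Zhou, E. Shi, T.-H. H. Chan and S. Maimon, ``A theory of composition for differential obliviousness,'' \emph{EUROCRYPT}, 2023.
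\bibitem{ghazi} B. Ghazi, R. Kumar, P. Manurangsi, J. Nelson and S. Zhou, ``Differentially private aggregation via imperfect shuffling,'' arXiv:2308.14733, 2023.
\bibitem{liew} S. P. Liew, T. Takahashi, S. Takagi, F. Kato, Y. Cao and M. Yoshikawa, ``Network shuffling: Privacy amplification via random walks,'' \emph{SIGMOD}, 2022.
\bibitem{wu} H. Wu, O. Ohrimenko and A. Wirth, ``Walking to hide: Privacy amplification via random message exchanges in network,'' arXiv preprint, 2022.
\bibitem{bbg} B. Balle, J. Bell and A. Gasc\'on, ``Amplification by shuffling without shuffling,'' \emph{CCS}, 2023. arXiv:2305.10867.
\bibitem{bun} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' \emph{TCC}, 2016.
\bibitem{finner} H. Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol.~20, 1992.
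\bibitem{colin} I. Colin, A. Bellet, J. Salmon and S. Cl\'emen\c{c}on, ``Extending gossip algorithms to distributed estimation of U-statistics,'' \emph{NeurIPS}, 2015.
\bibitem{vanelst} A. van Elst, I. Colin and S. Cl\'emen\c{c}on, ``Asynchronous gossip algorithms for rank-based statistical methods,'' arXiv:2509.07543, 2025.
\bibitem{kov} P. Kairouz, S. Oh and P. Viswanath, ``The composition theorem for differential privacy,'' \emph{ICML}, 2015.
\bibitem{angel} O. Angel and A. E. Holroyd, ``Perfect shuffling by lazy swaps,'' \emph{Electron. Commun. Probab.}, vol.~23, 2018.
\bibitem{bbl} J. Borcea, P. Br\"and\'en and T. M. Liggett, ``Negative dependence and the geometry of polynomials,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.
\bibitem{klein} P. Klein and N. E. Young, ``On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms,'' \emph{SIAM J. Comput.}, vol.~44, 2015.
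\bibitem{bgls} H. H. Bauschke, O. G\"uler, A. S. Lewis and H. S. Sendov, ``Hyperbolic polynomials and convex analysis,'' \emph{Canad. J. Math.}, vol.~53, 2001.
\bibitem{eldan} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.
\bibitem{samson} P.-M. Samson, ``Concentration inequalities for convex functions on product spaces,'' in \emph{Stochastic Inequalities and Applications}, Birkh\"auser, 2003.
\bibitem{cgm} M. Cryan, H. Guo and G. Mousa, ``Modified log-Sobolev inequalities for strongly log-concave distributions,'' \emph{Ann. Probab.}, vol.~49, 2021.
\bibitem{bgl} S. G. Bobkov, I. Gentil and M. Ledoux, ``Hypercontractivity of Hamilton--Jacobi equations,'' \emph{J. Math. Pures Appl.}, vol.~80, 2001.
\bibitem{nash} J. Nash, ``Continuity of solutions of parabolic and elliptic equations,'' \emph{Amer. J. Math.}, vol.~80, 1958.
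\end{thebibliography}

\end{document}
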